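# A nearly tight lower bound on matching circuits for the multiple depots vehicle routing problem with restocking and capacity two

Claude

*Autonomous unpublished manuscript*

## Abstract

Xu, Yang and Zhang solve capacity-two vehicle routing with restocking by computing $O(k^pn^{2p})$ minimum cost $T$-joins. Here there are $n$ customers and $k$ depots, of which a constant number $p$ have no vehicle. We show that, for constant $k$, this approach can reach the exponent $p$ and no lower.

Our model is a *matching circuit*: a fixed sequence of minimum weight perfect matching problems and linear programs, whose weights are affine in the distances plus non-negative multiples of earlier results. The circuit may depend arbitrarily on the distances that involve depots. For constants $k>p\geq1$, we prove that $\Omega(n^p/\log^{p+4}n)$ subproblems are necessary if each has $O(n^2)$ edges or facets, and that $O(n^p)$ suffice. With subproblems of any size, no such circuit has size $f(k)n^{O(1)}$. The lower bound uses no complexity assumption.

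## 1 Introduction

In the *multiple depots capacitated vehicle routing with restocking problem* (MDCVRRP), vehicles serve $n$ customers of unit demand from $k$ depots in a metric space. A vehicle may reload at any depot, and must finish where it began. The goal is the least total distance. We consider capacity two, and write $p$ for the number of depots that have no vehicle.

With one depot, this is a matching problem [2]. Xu, Yang and Zhang [14] extended this to constant $p$. They enumerate the $O(k^pn^{2p})$ forests that could connect the empty depots to the vehicles, and complete each forest by a $T$-join. They also show that the problem is NP-hard for unbounded $p$. NP-hardness does not force the exponent of $n$ to grow with $p$. One could hope to replace the enumeration by better gadgets, color coding, or dynamic programming over sets of depots.

Lower bounds for linear programs do not rule this out, because a single matching problem already needs a linear program of exponential size [13]. The closest result of that kind is due to Jia, Svensson and Yuan [8]. They prove an exponential bound for linear programs describing bipartite matchings with a prescribed number of red edges. Grochow [6] uses bounds of this kind to exclude monotone projections to bipartite matching. We need a bound that holds when matching in general graphs is available as a subroutine.

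**Our Contribution** We prove such a bound for matching circuits, which are defined in section 2 and include the algorithm of [14]. A matching problem with $s$ edges contributes $s^2$ to the size of a circuit. For all $k>p\geq1$, we construct instances that require size $(n/O(p^{14}\log n))^{p+4}$. For constant $k$, we also construct circuits of size $O(n^{p+4})$. In both results, the circuit may depend on the distances that involve depots. The construction gives a deterministic $O(n^{p+3})$ time algorithm for constant $k$, compared with $O(n^{2p+3})$ in [14].

The proof shows that, in some instances, it is hard to certify that a matching with $p$ red edges is not optimal. It also gives a lower bound of $2^{m^{\Omega(1)}}$ on matching circuits for weighted exact matching on $m$ vertices.

The lower bound concerns this model only. A circuit cannot subtract earlier results or branch on them, and algebraic algorithms are not covered. Indeed, for polynomially bounded integer weights, our instances can be solved in randomized $2^pn^{O(1)}$ time by the conjoining matching algorithm of Gutin, Wahlström and Yeo [7].

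**Organization** Section 2 defines the problem and the model. Section 3 proves a covering bound for matchings with red edges. Section 4 transfers it to routing. Section 5 gives the upper bound and the main theorem.

## 2 Preliminaries

Let $D$ be a set of $k$ *depots* and $U$ a set of $n$ *customers*. Let $S\subseteq D$ be the depots with a vehicle. A *trip* is a walk from a depot to a depot whose inner vertices are at most two customers. A *leg* is an edge of a trip between a customer and a depot. The *depot graph* of a multiset of trips is the multigraph on $D$ with one edge, possibly a loop, for each trip. By Euler's theorem, the problem of [14] can be written as follows.

**Problem 1 (2-MDCVRRP($p$))**

INPUT: *Sets $D$, $U$ and $S\subseteq D$ with $|D\setminus S|\leq p$, and a metric $c$ on $D\cup U$.*

OUTPUT: *A minimum cost multiset of trips such that:*

1. *every customer is visited;*
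2. *every degree in the depot graph is even;*
3. *every component of the depot graph that has an edge meets $S$.*

We write $[N]=\{1,\dots,N\}$, and logarithms are to base 2. A *rectangle* is a Cartesian product of two sets. For a vertex set $X$, $\delta(X)$ denotes the edges leaving $X$.

**Theorem 2.1 (Edmonds [3])** *The convex hull of the perfect matchings of a graph is described by $y\geq0$, $y(\delta(v))=1$ for each vertex $v$, and $y(\delta(X))\geq1$ for each vertex set $X$ of odd size.*

**Matching circuits** A *matching circuit* with real inputs $c$ is a sequence of gates. Gate $j$ has a fixed non-empty polytope $P_j$ in a non-negative orthant and an integer $s_j\geq1$. There are two kinds of gates.

- In a *matching gate*, $P_j$ is the perfect matching polytope of a graph with $s_j$ edges, or a face of it.
- In an *LP gate*, $P_j$ has at most $s_j$ facets.

The gate computes
$$g_j(c)=\min_{y\in P_j}\langle\omega_j(c),y\rangle .$$
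Each coordinate of $\omega_j$ is a fixed affine function of $c$ plus a fixed non-negative linear combination of $g_1,\dots,g_{j-1}$. The output is the value of the last gate. The *size* of the circuit is $\sum_js_j^2$.

The sum and the minimum of two values are matching gates with two edges, disjoint and parallel respectively. So the model contains all dynamic programs over $(\min,+)$.

A minimum cost $T$-join is also a matching gate. Replace each edge $e=uv$ by an edge $e_ue_v$ of the same cost on two new vertices. For each $v$, put a clique of cost zero on the vertices $e_v$. Add one more vertex to this clique if the degree of $v$ and $|T\cap\{v\}|$ differ in parity. The perfect matchings then select exactly the $T$-joins. Hence the algorithm of [14] is a matching circuit with $O(k^pn^{2p})$ gates of polynomial size.

## 3 Matchings with red edges

Fix $r\geq0$, let $h=r+1$, and let $W$ be a set of even size $m$. An *$r$-matching* is a perfect matching of the complete graph on $W$, with $r$ edges colored red and the others blue. A *labeling* is a map $\ell:W\to\mathbb Z_{2h}$ for which $W$ splits into pairs, one with values $0$ and $h$, and each of the others with values summing to $0$.

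Write $\overline x\in\{0,\dots,2h-1\}$ for the residue of $x$ modulo $2h$. Under $\ell$, a blue edge $uv$ costs $\overline{\ell(u)+\ell(v)}$, and a red edge costs $\overline{\ell(u)+\ell(v)+1}$. The cost of every $r$-matching $M$ is congruent to $h+r$ modulo $2h$. Since $h+r<2h$, the cost is at least $h+r$.

We call $(\ell,M)$ *tight* if the cost is $h+r$, and *loose* otherwise. Every labeling has a tight matching: take the pairs in its definition, and color $r$ of those with sum $0$ red.

We will show that many rectangles are needed to cover the loose pairs while avoiding the tight ones. The label inequalities of [8] are similar, with modulus two. As noted there, their loose pairs are covered by $O(m^4)$ rectangles. Our modulus grows with $r$.

### 3.1 Changing a few coordinates

Let $\Sigma$ be an alphabet of size $q\geq2$. A family $\mathcal G\subseteq\Sigma^N$ *shatters* $Y\subseteq[N]$ if every element of $\Sigma^Y$ is the restriction of a member of $\mathcal G$. The following is a form of the Sauer–Shelah lemma; see Alon [1] and Pajor [12].

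**Lemma 3.1** *Let $Y$ contain each element of $[N]$ independently with probability $1/q$. Then $\mathcal G$ shatters $Y$ with probability at least $|\mathcal G|/q^N$.*

**Proof:** We use induction on $N$, the case $N=0$ being clear. Split $\mathcal G$ into $q$ families by the last coordinate. Fix $Y'=Y\cap[N-1]$, and suppose $t$ of these families shatter $Y'$. If $t\geq1$, then $\mathcal G$ shatters $Y'$. If $t=q$, it shatters $Y'\cup\{N\}$. So, given $Y'$, it shatters $Y$ with probability at least $t/q$. Now average over $Y'$ and apply the induction hypothesis. □

Fix $\mathcal F\subseteq\Sigma^N$, integers $2\leq d\leq w\leq N$, and a pattern $a\in\Sigma^w$. Call an injection $\iota:[w]\to[N]$ *flexible* if there is a set $F\subseteq[w]$ with $|F|<d$ such that every $a'\in\Sigma^w$ agreeing with $a$ on $F$ equals $x\circ\iota$ for some $x\in\mathcal F$.

The next lemma is in the spirit of the junta theorem for rectangles [5]. The use of a spread family of injections comes from the lifting method of Lovett, Meka, Mertz, Pitassi and Zhang [10].

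**Lemma 3.2** *Choose $\iota$ uniformly, and then choose $x\in\Sigma^N$ uniformly subject to $x\circ\iota=a$. With $\kappa=4qw^3\lceil\log N\rceil$,*
$$\Pr[x\in\mathcal F\text{ and }\iota\text{ is not flexible}]\leq3(\kappa/N)^d .$$

**Proof:** We may assume $\kappa<N$. Then $q<N$, and there are at least $N^w/2$ injections. Let $I$ be the set of injections $\iota$ that are not flexible and satisfy $\Pr[x\in\mathcal F\mid\iota]\geq N^{-d}$. The injections outside $I$ contribute at most $N^{-d}$ to the probability. So it suffices to prove $|I|\leq N^w(\kappa/N)^d$. Suppose this fails.

For a partial injection $\sigma:F\to[N]$, let $I_\sigma$ be the members of $I$ that extend it. Choose $\sigma$ with $|F|$ maximum subject to $|I_\sigma|\geq\kappa^{-|F|}|I|$. Since $|I_\sigma|\leq N^{w-|F|}$, we get $(\kappa/N)^{|F|}>(\kappa/N)^d$, so $|F|<d$.

Put $X_\iota=\iota([w]\setminus F)$. By the choice of $\sigma$, a uniform $\iota\in I_\sigma$ satisfies
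$$\Pr[J\subseteq X_\iota]\leq(w/\kappa)^{|J|}\qquad\text{for all }J\subseteq[N].$$

Let $t=2w\lceil\log N\rceil$. Let $Y_0$ contain each element of $[N]$ independently with probability $1/(qt)$, and let $Z$ count the $\iota\in I_\sigma$ with $X_\iota\subseteq Y_0$. For independent uniform $\iota,\iota'\in I_\sigma$,
$$\frac{\mathbb E Z^2}{(\mathbb EZ)^2}=\mathbb E\,(qt)^{|X_\iota\cap X_{\iota'}|}\leq\sum_{j=0}^w\binom wj\Big(\frac{qtw}{\kappa}\Big)^j=\Big(1+\frac1{2w}\Big)^w<2 .$$
Hence $\Pr[Z>0]>1/2$. The set $Y$ of Lemma 3.1 can be coupled to contain $t$ independent copies of $Y_0$. So the probability that $Y$ contains no $X_\iota$ is less than $2^{-t}\leq q^{-w}N^{-d}$.

Let $\mathcal G=\{x\in\mathcal F:x\circ\sigma=a|_F\}$. Any member of $I_\sigma$ shows that $|\mathcal G|/q^N\geq q^{-w}N^{-d}$. By Lemma 3.1, some $Y$ is shattered by $\mathcal G$ and contains some $X_\iota$ with $\iota\in I_\sigma$. This $\iota$ is flexible, a contradiction. □

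### 3.2 The template

We build a loose pair that can be made tight even after any $r+3$ of its nodes and $r+3$ of its switches are frozen. Put
$$b=3h+1+r,\qquad z=3\binom b2,\qquad\lambda=(2r+7)z,\qquad w=b(\lambda+1).$$
Let $N=m/2-1-2\lfloor m/8\rfloor$, and assume $N\geq w$.

A *node* is an ordered pair of vertices, its *entry* and its *exit*. If the node has *level* $x\in\mathbb Z_{2h}$, then its entry has value $x$ and its exit has value $-x$. The template has the following $m$ vertices.

1. There are two *terminals*, with values $0$ and $h$.
2. There are $w$ *special nodes*, arranged in $b$ *strands* with positions $0,\dots,\lambda$. For $0\leq x\leq3h$, the nodes of strand $x$ have level $x$ modulo $2h$. The other $r$ strands have level $0$.
3. There are $N-w$ *ordinary nodes*, with arbitrary levels.
4. There are $\lfloor m/8\rfloor$ *spare switches*, each consisting of four vertices of value $0$.

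Its $r$-matching has the following edges, which are blue unless stated otherwise.

1. In every strand, the exit at position $t-1$ is matched to the entry at position $t$, for $t\in[\lambda]$.
2. For $0\leq x<3h$, the last exit of strand $x$ is matched to the first entry of strand $x+1$. We call these edges *steps*.
3. The last exit of strand $3h$ is matched to the terminal of value $h$. The first entry of strand $0$ is matched to the other terminal.
4. In each of the other $r$ strands, a red edge joins the last exit to the first entry.
5. Each ordinary node and each spare switch is matched within itself.

The steps and the red edges cost $1$, and all other edges cost $0$. The total is $3h+r$, so the pair is loose.

List the pairs of strands in lexicographic order, and repeat this list $3(2r+7)$ times. For $t\in[\lambda]$, *special switch* $t$ consists of the exits at position $t-1$ and the entries at position $t$ in the $t$th pair of strands. All switches are vertex disjoint.

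A *state* of a switch is one of the three blue perfect matchings of its four vertices. For a special switch, we call the present state *straight*, the other state matching exits to entries *crossed*, and the third state *folded*.

**Lemma 3.3** *Freeze at most $r+3$ special nodes and at most $r+3$ special switches. One can change the levels of the other special nodes and the states of the other special switches so that the pair becomes tight. It then stays tight for all levels of the ordinary nodes and all states of the spare switches.*

**Proof:** Ordinary nodes and spare switches always cost $0$, so we ignore them.

For $0\leq i<2r+7$, *zone* $i$ consists of the switches $t$ with $iz<t\leq(i+1)z$ and the nodes at positions strictly between $iz$ and $(i+1)z$. Choose a zone in which nothing is frozen.

Regard the two vertices of each node as linked, and likewise the two terminals. The links and the matching form alternating cycles. Deleting the nodes of the zone leaves $b$ paths, which we call *pieces*. There are $3h$ *step pieces*, each containing one step, $r$ *red pieces*, each containing one red edge, and one *terminal piece*. Of their $2b$ ends, $b$ lie before the zone and $b$ lie after it.

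We claim that the zone can join these ends according to any pairing, by paths that cover all its nodes. The zone contains three copies of the list of pairs. Using straight and crossed states, one copy realizes any permutation of the strands, as in selection sort. Suppose the pairing has $j$ pairs among the ends before the zone, and hence $j$ pairs among the ends after it. Use the first copy to bring the former to $j$ fixed disjoint pairs of strands. In the second copy, fold the switches of these $j$ pairs and leave the others straight. Use the third copy to send all paths to their required ends. This proves the claim.

Thus we may assemble the pieces into cycles in any order and direction. When a cycle enters a node at a vertex of value $x$, we say that it is at level $x$. So traversing a node backwards negates its level, and an unfrozen node can be given any level. A blue edge from level $x$ to level $x'$ costs $\overline{x'-x}$, and a red edge costs $\overline{x'-x+1}$.

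Call a step piece *heavy* if it has at least two frozen nodes. Call a red piece *free* if it has none. Suppose there are $\alpha$ heavy pieces, and $\beta$ red pieces that are not free. Then $2\alpha+\beta\leq r+3$. If $\alpha\geq2$, this gives $\alpha-1\leq r-\beta$. Choose one step piece as the *main piece*, heavy if possible. We can then assign a different free red piece to each other heavy piece. Form the following cycles.

1. Join each heavy piece other than the main piece to its red piece. Keep the levels of the heavy piece, so that its step goes from $x$ to $x+1$. Stay at level $x+1$ until the red edge, return to $x$ across it, and stay at $x$. The cycle costs $1$.
2. Close each remaining red piece on itself, at level $0$. The cycle costs $1$.
3. Close each remaining step piece other than the main piece on itself. It has at most one frozen node, so the cycle can have a constant level. It costs $0$.
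4. Join the main piece to the terminal piece, keeping the values in both. The terminal piece starts at level $h$, ends at level $0$, and costs $0$. The step of the main piece goes from $x$ to $x+1$ in one direction, and from $-x-1$ to $-x$ in the other. So in one direction it goes from $y$ to $y+1$ with $0\leq y<h$. Use this direction, and let the cycle pass through the levels $0,y,y+1,h$. It costs $y+1+(h-y-1)=h$.

The total cost is $h+r$. □

### 3.3 Number of rectangles

**Theorem 3.4** *There is an absolute constant $C_0$ with the following property. If $m\geq C_0(r+1)^{13}\log m$, then writing the set of loose pairs as a union of rectangles takes at least*
$$\left(\frac{m}{C_0(r+1)^{13}\log m}\right)^{r+4}$$
*rectangles.*

**Proof:** Let $N'=\lambda+\lfloor m/8\rfloor$ be the number of switches. For large $C_0$, the template exists and $m/9\leq N,N'\leq m$. Give the ordinary nodes independent uniform levels, and map the template to $W$ by a uniform bijection. This produces a random loose pair $(\ell,M)$.

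Let $\mathcal A\times\mathcal B$ be a rectangle with no tight pair. We apply Lemma 3.2 twice, with $d=r+4$.

First, condition on the images of the terminals and on the set of $N$ ordered pairs that are images of nodes. Number these pairs in a fixed way. Each vector in $\mathbb Z_{2h}^N$ assigns levels to them and so determines a labeling. Let $\mathcal F$ be the set of vectors whose labeling is in $\mathcal A$. The special nodes are placed among the $N$ pairs by a uniform injection. They have fixed levels, and the other levels are independent and uniform. So the event that $\ell\in\mathcal A$ and this injection is not flexible has probability at most
$$3\big(8hw^3\lceil\log N\rceil/N\big)^{r+4}.$$

Second, condition instead on the colored edges of $M$ outside the switches, and on the set of $N'$ quadruples that are images of switches. Number the quadruples, and the three states of each, in a fixed way. Each vector of states determines an $r$-matching. Let $\mathcal F$ now be the set of vectors whose matching is in $\mathcal B$. The special switches are placed by a uniform injection, and the states are uniform and independent of each other and of the injection. Condition also on the states of the special switches, which form the pattern $a$. The event that $M\in\mathcal B$ and this injection is not flexible has probability at most
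$$3\big(12\lambda^3\lceil\log N'\rceil/N'\big)^{r+4}.$$

Both bounds remain valid after averaging over the conditioning. Suppose $(\ell,M)\in\mathcal A\times\mathcal B$ and both injections are flexible. Freeze the nodes and switches in the two sets $F$ that witness this, and apply Lemma 3.3. By flexibility, some $\ell'\in\mathcal A$ has the resulting levels on the special nodes, and differs from $\ell$ only in levels of nodes. Likewise, some $M'\in\mathcal B$ has the resulting states on the special switches, and differs from $M$ only in states of switches. Then $(\ell',M')$ is tight, a contradiction.

So the probability of the rectangle is at most the sum of the two bounds. Since $\lambda\leq w=O((r+1)^4)$, this sum is at most $(C_0(r+1)^{13}\log m/m)^{r+4}$ for large $C_0$. The rectangles must have total probability at least $1$. □

For $r=0$, a labeling is an odd set, and a pair is loose when at least three matching edges leave the set. So the theorem also shows that Yannakakis's cover of these pairs by $O(m^4)$ rectangles [15] is optimal up to a factor $O(\log^4m)$.

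## 4 Lower bound for 2-MDCVRRP($p$)

### 4.1 From circuits to rectangles

The next lemma combines Yannakakis's cover with the idea behind linear formulations of dynamic programs [11].

**Lemma 4.1** *Let $f=\min_Mf_M$ be the minimum of finitely many affine functions on an open set $\Omega$. Suppose each $M$ is the unique minimizer at some point $c_M\in\Omega$. If a matching circuit of size $s$ computes $f$ on $\Omega$, then $\{(c,M):f_M(c)>f(c)\}$ is a union of at most $s$ rectangles.*

**Proof:** For each $M$ and each gate $j$, choose a vertex $y_j^M$ of $P_j$ that is optimal on input $c_M$. Let $g_j^M(c)$ be the value of gate $j$ when every gate $i$ uses $y_i^M$ instead of minimizing. This function is affine. By non-negativity and induction, $g_j^M\geq g_j$, with equality at $c_M$. For the last gate, $g_j^M$ is therefore at least $f_M$ near $c_M$ and equal to it at $c_M$. Hence it equals $f_M$ everywhere.

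Put $\rho_j(c,M)=\langle\omega_j(c),y_j^M\rangle-g_j(c)\geq0$. Then $g_j^M-g_j$ equals $\rho_j$ plus a non-negative combination of the differences $g_i^M-g_i$ with $i<j$. The coefficients do not depend on $c$. Expanding gives
$$f_M(c)-f(c)=\sum_j\mu_j^M\rho_j(c,M),\qquad\mu_j^M\geq0 .$$
Let $\Phi_j(c)$ be the optimal face of $P_j$ on input $c$. It follows that $f_M(c)>f(c)$ if and only if some $j$ has $\mu_j^M>0$ and $y_j^M\notin\Phi_j(c)$.

For an LP gate, $y_j^M\notin\Phi_j(c)$ if and only if some facet contains $\Phi_j(c)$ but not $y_j^M$. Each facet gives one rectangle.

For a matching gate, Theorem 2.1 shows that $y_j^M\notin\Phi_j(c)$ if and only if one of the following holds.

1. Some edge $e$ is in the matching $y_j^M$, and $y_e=0$ on all of $\Phi_j(c)$.
2. Two edges $e,e'$ are in $y_j^M$, and some odd set $X$ has $e,e'\in\delta(X)$ and $y(\delta(X))=1$ on all of $\Phi_j(c)$.

Each edge and each pair of edges gives one rectangle, for a total of $s_j+\binom{s_j}2\leq s_j^2$. Adding the condition $\mu_j^M>0$ preserves rectangles. □

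**Corollary 4.2** *Let $m$ be even and sufficiently large, and let $r=\lfloor m^{1/14}\rfloor$. Suppose a matching circuit takes a red and a blue weight for each pair in $W$, and computes the minimum weight of an $r$-matching. Then its size is at least $2^{m^{1/14}}$.*

**Proof:** Each $r$-matching is the unique optimum for some weights. Under the costs of a labeling, a matching is optimal exactly when the pair is tight. Apply Lemma 4.1 and Theorem 3.4. □

### 4.2 Auxiliary graph

Let $k>p\geq1$, let $n$ be a positive multiple of $4p+2$, and let $|W|=m=n/(2p+1)$. The depots are $d_0,\dots,d_{k-1}$, and exactly $d_1,\dots,d_p$ have no vehicle. The customers form the classes
$$U_0=W,\qquad U_i=\{u_i,u_i':u\in W\}\quad(i\in[p]).$$
The *home* of a customer in $U_i$ is $d_i$. The auxiliary graph $\Gamma$ on the customers has the edges
$$uv,\qquad uu_i,\qquad u_iu_i',\qquad u_i'v_i'\qquad(u,v\in W,\ u\neq v,\ i\in[p]).$$

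A perfect matching of $\Gamma$ contains $uu_i$ exactly when it contains an edge $u_i'v_i'$. So the perfect matchings of $\Gamma$ correspond to the perfect matchings on $W$ with edges colored from $\{0,\dots,p\}$. An edge $uv$ of color $i\geq1$ stands for the three edges $uu_i$, $u_i'v_i'$ and $vv_i$. Call the matching *connecting* if each color in $[p]$ occurs.

For $\varepsilon\in\Omega=(0,1/n)^{E(\Gamma)}$, define distances as follows.

1. Each customer is at distance $1$ from its home.
2. Each edge $e$ of $\Gamma$ has length $1+\varepsilon_e$.
3. All other distances are $2$.

All distances lie in $[1,2]$, so they form a metric. Those involving depots do not depend on $\varepsilon$.

**Lemma 4.3** *The optimum of this instance is $3n/2+\min_M\varepsilon(M)$, where $M$ ranges over the connecting matchings.*

**Proof:** Call a trip *regular* if it goes from the home of $u$ through $u$ and $v$ to the home of $v$, for an edge $uv$ of $\Gamma$. The regular trips of a perfect matching $M$ cost $3n/2+\varepsilon(M)<3n/2+1/2$. They give even degrees, because every class has even size. For $i\in[p]$, they connect $d_i$ to $S$ exactly when color $i$ occurs. So they are feasible exactly when $M$ is connecting.

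A trip with $j$ customer visits costs at least $3j/2$, and at least $3j/2+1/2$ if it is not regular. Hence a solution of cost less than $3n/2+1/2$ uses only regular trips and visits each customer once. □

Here we assume $m\geq2p$, so that a connecting matching exists. This holds whenever the next bound is non-trivial.

**Theorem 4.4** *There is an absolute constant $C$ with the following property. Let $k>p\geq1$, and let $n$ be a positive multiple of $4p+2$. Every matching circuit that computes the optimum of the instances above for all $\varepsilon\in\Omega$ has size at least*
$$\left(\frac{n}{Cp^{14}\log n}\right)^{p+4}.$$

**Proof:** We may assume that the bound exceeds $1$. For large $C$, Theorem 3.4 then applies with $r=p$. Each connecting matching is the unique optimum when $\varepsilon$ equals $1/(3n)$ on it and $1/(2n)$ elsewhere. So Lemma 4.1 applies to the function in Lemma 4.3.

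Map each $p$-matching $M$ on $W$ to a connecting matching $\widehat M$, by giving its blue edges color $0$ and its red edges the colors $1,\dots,p$ in some order. For a labeling $\ell$, define weights on $\Gamma$ by
$$\gamma(uv)=\overline{\ell(u)+\ell(v)},\qquad\gamma(u_i'v_i')=2h+\overline{\ell(u)+\ell(v)+1},$$
and $\gamma=0$ on the other edges. Put $\varepsilon^\ell=(1+\gamma)/((4h+1)n)\in\Omega$. All perfect matchings have $n/2$ edges, so $\varepsilon^\ell$ and $\gamma$ have the same minimizers.

Consider a connecting matching. If exactly $p$ of its edges have positive color, its $\gamma$-weight is $2hp$ plus its cost under $\ell$. The least such weight is $2hp+h+p$. If more edges have positive color, its weight is at least $2h(p+1)$, which is larger. Therefore $\widehat M$ is optimal for $\varepsilon^\ell$ if and only if $(\ell,M)$ is tight.

The preimages of the rectangles of Lemma 4.1 are thus rectangles whose union is the set of loose pairs. Theorem 3.4 with $m=n/(2p+1)$ gives the bound. □

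## 5 Algorithm for a constant number of depots

We now show that it is enough to guess one customer per empty depot.

Fix $D'$ with $S\subseteq D'\subseteq D$. The *home* of a customer is now a nearest depot in $D'$, with ties broken in a fixed way. A leg is *foreign* if its depot is not the home of its customer. For distinct $a,b\in D'$, let $K_{ab}$ consist of the $8k^3+k$ customers $u$ with home $a$ that have the smallest values of $c(ub)-c(ua)$. If there are fewer such customers, take them all. Let $K=\bigcup K_{ab}$. This set has size $O(k^5)$ and depends only on $D'$ and the distances between customers and depots.

**Lemma 5.1** *For some $D'$, there is an optimal solution such that:*

1. *each customer is visited once;*
2. *only depots in $D'$ are used, and each depot in $D'$ is connected to $S$;*
3. *every foreign leg belongs to a customer in $K$;*
4. *any two depots are joined by at most two trips without customers.*

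**Proof:** By shortcutting, some optimal solution satisfies 1. Let $D'$ consist of $S$ and the depots it uses. Among the optimal solutions satisfying 1 and 2, choose one with the fewest foreign legs. Subject to this, minimize the number of foreign legs $ub$ with $u\notin K_{ab}$, where $a$ is the home of $u$.

Give a foreign leg $ub$ the type $(a,b,x)$, where $a$ is the home of $u$ and $x$ is the other end of the trip. Five legs of one type would lie on at least three trips joining $b$ and $x$. In two of these trips, redirect one such leg to $a$. This preserves parities and does not increase the cost. The third trip preserves connectivity. This contradicts our choice, so there are at most $4k^3$ foreign legs. Their trips contain at most $8k^3$ customers.

Suppose a foreign leg $ub$ has type $(a,b,x)$ and $u\notin K_{ab}$. Then $|K_{ab}|=8k^3+k$, so at least $k$ members of $K_{ab}$ lie on trips without foreign legs. Each of these trips has an end at $a$. If none is a loop, they are distinct, and two of them are parallel. So some $v\in K_{ab}$ lies on such a trip, from $a$ to a depot $y$, that is a loop or is parallel to another such trip.

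Replace the legs $ub$ and $va$ by $ua$ and $vb$. Degrees are unchanged, and by the definition of $K_{ab}$ the cost does not increase. In the depot graph, the edges $bx$ and $ay$ become $ax$ and $by$. Since $a$ and $y$ remain connected, so do $b$ and $x$. The number of foreign legs is unchanged and the second quantity decreases, a contradiction. This proves 3.

Finally, delete two of any three parallel trips without customers, until 4 holds. □

**Theorem 5.2** *Let $k$ be constant, and fix the distances that involve depots. There is a matching circuit with $O(n^p)$ matching gates, each with $O(n)$ vertices and $O(n^2)$ edges, that computes the optimum of 2-MDCVRRP($p$) for every metric extending these distances. An optimal solution can be found in $O(n^{p+3})$ time.*

**Proof:** A *plan* consists of the following choices.

1. A set $D'$, which determines the homes and $K$.
2. Some *fixed trips* on $D'$. These are at most two trips without customers for each pair of depots, and one trip each for some customers of $K$ who are served alone.
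3. A depot $\varphi(u)\in D'$ for each remaining customer $u$, equal to its home if $u\notin K$.
4. At most $p$ *requests* $(u,x)$, where $u$ is a remaining customer and $x\in D'$. The request says that $u$ shares a trip with a customer $v$ having $\varphi(v)=x$.

We require that the fixed trips, together with an edge $\varphi(u)x$ for each request, connect every depot of $D'$ to $S$. The first three items have constantly many choices, so there are $O(n^p)$ plans.

For each plan, build a graph on the remaining customers. Join $u$ and $v$ unless this violates a request, and give the edge weight $c(\varphi(u)u)+c(uv)+c(v\varphi(v))$. For each $a\in D'$, add a clique $Q_a$ of weight zero on $n$ or $n+1$ new vertices. If a customer $u\notin K$ has home $a$ and no request, join it to all of $Q_a$ with weight $2c(ua)$. Such an edge stands for the trip $a,u,a$.

A perfect matching now determines a multiset of trips. The degree of $a$ is its degree in the fixed trips, plus $|\varphi^{-1}(a)|$, plus the number of customers matched into $Q_a$. The last number has the parity of $|Q_a|$. Choose $|Q_a|$ so that the degree is even. Every perfect matching then gives a feasible solution, whose cost is the weight of the matching plus the cost of the fixed trips.

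Conversely, take the solution of Lemma 5.1. Its depot graph has a forest with at most $p$ edges that connects $D'$ to $S$. A trip of this forest with one customer has different ends, so it has a foreign leg and its customer is in $K$. Thus every trip of the forest with fewer than two customers can be fixed. Make one request for each of the others. Together with the other choices read from the solution, this gives a plan in which the solution is a perfect matching.

Discard the plans that have no perfect matching. Add the cost of the fixed trips to each remaining optimum, and take the minimum, two values at a time. This is the required circuit. Each matching can be found in $O(n^3)$ time [4, 9]. □

**Theorem 5.3 (Main Theorem)** *Fix $k>p\geq1$, and let $n$ range over the multiples of $4p+2$. Consider matching circuits for 2-MDCVRRP($p$) that may depend on the distances involving depots. For the worst choice of these distances:*

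1. *the minimum size is $\Omega((n/\log n)^{p+4})$ and $O(n^{p+4})$;*
2. *if every gate has $O(n^2)$ edges or facets, then $\Omega(n^p/\log^{p+4}n)$ gates are necessary and $O(n^p)$ suffice.*

*In particular, there is no function $f$ for which the problem has matching circuits of size $f(k)n^{O(1)}$.*

**Proof:** The lower bounds follow from Theorem 4.4, since a gate with $O(n^2)$ edges or facets contributes $O(n^4)$ to the size. The upper bounds follow from Theorem 5.2. □

Theorem 4.4 also holds when $k$ grows with $n$, but the upper bound needs constant $k$. For constant $p$ and unbounded $k$, we do not determine the best exponent.
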